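\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\FR}{\mathrm{FR}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}

\title{The Fourier Ratio and partial concentration on generic sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $M\subset\Z_N$ contain each point independently with probability $p$. We prove that, with high probability, every signal carrying a fraction $\theta\ge 2p$ of its energy on $M$ satisfies
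\[
\FR(f)^2=\frac{\|\widehat f\|_1^2}{\|\widehat f\|_2^2}\ \ge\ c\,\frac{N}{\log N}\cdot\frac{\theta\log(\theta/p)}{\log(2/\theta)} .
\]
This is sharp, jointly in $N$, $p$ and $\theta$, whenever $p\ge N^{-1/2}$ and $\theta\ge p^{1-\delta}$ for a fixed $\delta>0$. In particular, the factor $\log(2/\theta)$ is necessary. The concentration theorem of Aldaleh et al.\ treats densities up to about $1/\log N$ and requires $\theta=1-o(1)$. At that density we improve its bound on $\FR(f)$ by a factor $\log\log N$, and we find the correct order even when the energy on $M$ tends to zero. The proof rests on a sharp Rudin inequality for unions of independent sets and on a bound for the description length of the level sets of a signal.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The Fourier Ratio of a nonzero signal $f:\Z_N\to\mathbb C$ is
\[
\FR(f)=\frac{\|\widehat f\|_1}{\|\widehat f\|_2}\in[1,\sqrt N],\qquad
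\widehat f(m)=\frac1{\sqrt N}\sum_{x\in\Z_N}\chi(-xm)f(x),\qquad \chi(t)=e^{2\pi it/N}.
\]
Aldaleh et al.\ \cite{A} proposed it as a measure of complexity. Their first main result says that a signal with almost all of its energy on a sparse random set has nearly maximal Fourier Ratio. Here we ask how large the Fourier Ratio must be when an arbitrary fraction of the energy lies on a random set of arbitrary density. We answer this up to a constant factor in a wide range of both parameters.

\subsection{Structure of this paper}
\begin{itemize}
\item Subsection \ref{ss:notation} fixes notation, and Subsection \ref{ss:background} recalls earlier work.
\item Subsection \ref{ss:main} states the lower bound and the matching upper bound.
\item Subsection \ref{ss:applications} gives consequences for uncertainty and for missing values.
\item Subsections \ref{ss:rudin} and \ref{ss:coding} state the two results on which the lower bound rests.
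\item Section \ref{s:proofs} contains the proofs.
\end{itemize}

\subsection{Normalization and notation}\label{ss:notation}
The norms $\|\cdot\|_q$ and $\|\cdot\|_{L^q(M)}$ use counting measure, and $\mu$ is the uniform probability measure on $\Z_N$. Logarithms are natural. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, are absolute unless a subscript says otherwise.

Put $\chi_x(m)=\chi(xm)$. We pass between coefficients and trigonometric polynomials by the mutually inverse maps
\[
a^\sharp=\sum_x a(x)\chi_x,\qquad [P](x)=\int P\,\overline{\chi_x}\,d\mu .
\]
Then $\|f^\sharp\|_{L^2(\mu)}=\|f\|_2$ and
\begin{equation}\label{eq:FR}
\FR(f)^2=N\,\|f^\sharp\|_{L^1(\mu)}^2/\|f\|_2^2 .
\end{equation}
When $f$ is fixed, $\cE(T)=\sum_{x\in T}|f(x)|^2$ denotes its energy on $T$.

\begin{definition}
A set $M\subset\Z_N$ is \emph{generic of density $p$} if it contains each point independently with probability $p$. For $0<\theta\le1$, let
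\[
\cR(M,\theta)=\inf\big\{\FR(f)^2:\ f\ne0,\ \|f\|_{L^2(M)}^2\ge\theta\|f\|_2^2\big\}.
\]
\end{definition}

The signal in this definition may depend on $M$.

\subsection{Background results}\label{ss:background}
Bourgain's $\Lambda(q)$ theorem \cite{B} gives $\cR(M,1)\gtrsim_\delta N$ for typical $M$ when $p\le N^{-\delta}$. For denser sets, Talagrand's selection theorem \cite{T} leads to the following result.

\begin{theorem}[{\cite[Theorem 1.10]{A}}]\label{thm:old}
There are $\gamma_0,C_T>0$ such that, if $M$ is generic of density at most $\gamma_0/\log N$ and $\|f\|_{L^2(M^c)}\le r\|f\|_2$, then with probability $1-o(1)$,
\[
\FR(f)\ge\sqrt N\left(\frac{1-r}{C_T\sqrt{\log N\log\log N}}-r\right).
\]
\end{theorem}

Here $\theta=1-r^2$, and the estimate is vacuous unless $1-\theta\lesssim(\log N\log\log N)^{-1}$.

Smaller values of $\theta$ can be reached through restricted isometry. Improving on Haviv and Regev \cite{HR}, Burstein, Iosevich and Krause \cite[Theorem 1.1]{BIK2} showed that if
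\[
CR\log(2eN/R)\log(2R)\le pN\le N/2,
\]
then with high probability every $f$ with $\FR(f)^2\le R$ has a fraction between $7p/8$ and $9p/8$ of its energy on $M$. For $\theta\ge2p$ we may enlarge $M$ to a generic set of density $\theta/2$, and this gives
\begin{equation}\label{eq:BIK}
\cR(M,\theta)\gtrsim\frac N{\log N}\cdot\frac{\theta}{\log(\theta^{-1}\log N)} .
\end{equation}
This is the closest earlier result that we know. Iosevich, Li and Yu \cite{ILY} also use restricted isometry to bound the Fourier Ratio on random supports. For proportional subsets of general bounded orthonormal systems, the $L^1$--$L^2$ comparison of \cite{GMPT} was improved in \cite{BIK3}, where the loss is again $\sqrt{\log N\log\log N}$.

\subsection{Sharp bounds for the Fourier Ratio}\label{ss:main}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $N\ge2$, $p\ge1/N$ and $2p\le\theta\le1$, and let $M$ be generic of density $p$. With probability at least $1-N^{-2}$,
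\begin{equation}\label{eq:main}
\cR(M,\theta)\ \ge\ c\,\frac N{\log N}\cdot\frac{\theta\log(\theta/p)}{\log(2/\theta)} .
\end{equation}
\end{theorem}

The numerator $\theta\log(\theta/p)$ is the order of the binomial large deviation rate, so one might suspect that the denominator $\log(2/\theta)$ is a defect of the proof. A Fej\'er kernel multiplied by a Riesz product shows that it is not.

\begin{theorem}\label{thm:example}
Let $N^{-1/2}\le p\le1/2$, and let $M$ be generic of density $p$. With probability $1-o(1)$, for every $\theta\in[p,1]$,
\[
\cR(M,\theta)\ \le\ C\,\frac N{\log N}\cdot\frac{\theta\log(1/p)}{\log(2/\theta)} .
\]
\end{theorem}

If $\theta\ge p^{1-\delta}$, then $\log(\theta/p)\ge\delta\log(1/p)$, and the two bounds meet.

\begin{corollary}\label{cor:sharp}
Fix $\delta\in(0,1)$. If $p\ge N^{-1/2}$ and $\max\{2p,p^{1-\delta}\}\le\theta\le1$, then with probability $1-o(1)$,
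\[
\cR(M,\theta)\ \asymp_\delta\ \frac N{\log N}\cdot\frac{\theta\log(1/p)}{\log(2/\theta)} .
\]
\end{corollary}

\begin{remark}
Take $p=\gamma_0/\log N$, as in Theorem \ref{thm:old}. For every fixed $r<1$, the least Fourier Ratio among signals with $\|f\|_{L^2(M^c)}\le r\|f\|_2$ has order
\[
\sqrt{\frac{N\log\log N}{\log N}} .
\]
This exceeds the bounds on $\FR(f)$ given by Theorem \ref{thm:old} and \eqref{eq:BIK} by a factor $\log\log N$. Corollary \ref{cor:sharp} continues to give the correct order when only a fraction $(\log N)^{-0.99}$ of the energy lies on $M$. The case $r=0$ answers, for generic subsets of $\Z_N$, the question about the iterated logarithm in \cite[Remark 1.4]{A}.
\end{remark}

\begin{remark}
In the window $2p\le\theta\le p^{1-o(1)}$, our two bounds differ by the factor $\log(1/p)/\log(\theta/p)$. We do not claim that \eqref{eq:main} is sharp there.
\end{remark}

\subsection{Applications to uncertainty and to missing values}\label{ss:applications}
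Standard arguments (see \cite{DS,BIMN}) give the following consequences. Let $R_\theta$ denote the right side of \eqref{eq:main}.

\begin{corollary}\label{cor:applications}
Under the hypotheses of Theorem \ref{thm:main}, each of the following holds with probability at least $1-N^{-2}$.

(i) If $h$ is supported in $M$ and $|E|<R_\theta$, then $\|\widehat h\|_{L^2(E)}^2\le\theta\|h\|_2^2$.

(ii) For every $f\neq0$, any $g$ that minimizes $\|\widehat g\|_1$ subject to $g=f$ on $M^c$ satisfies $\|f-g\|_2\le2R_1^{-1/2}\FR(f)\|f\|_2$. If $\widehat f$ has fewer than $R_1/4$ nonzero values, then $g=f$.
\end{corollary}

\subsection{Rudin's inequality for unions of independent sets}\label{ss:rudin}
Rudin's inequality \cite{R} and the triangle inequality bound the $\Lambda(q)$ constant of a union of $n$ independent sets by $C\sqrt{qn}$. We need to save a further factor $n^{1/q}$ without losing anything in $q$.

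\begin{theorem}\label{thm:rudin}
Let $U$ be a finitely generated abelian group, and let $T\subset U$ be a union of $n$ sets, each linearly independent over $\Z$. If $\gamma$ is a Haar random character of $U$, then for all $q\ge2$ and $a\in\mathbb C^T$,
\[
\Big(\E\Big|\sum_{u\in T}a_u\gamma(u)\Big|^q\Big)^{1/q}\le C\sqrt q\;n^{\frac12-\frac1q}\,\|a\|_2 .
\]
\end{theorem}

The sets $\{ie_0+e_k:1\le i\le n,\ 1\le k\le D\}\subset\Z^{D+1}$, with $a=1$ and $D\to\infty$, show that the dependence on both $n$ and $q$ is optimal. The proof combines a heat-flow martingale with the radial isotropic position of Barthe \cite{Ba} and Forster \cite{F}. That position was used to study short linear dependencies by Dvir, Saraf and Wigderson \cite{DSW}.

\subsection{Connections with description length}\label{ss:coding}
For $K\ge1$, let
\[
\cF(K)=\{f:\ \|f^\sharp\|_{L^1(\mu)}\le1,\ \|f\|_2^2\le K\}.
\]
Every $f\in\cF(K)$ has $\|f\|_\infty\le1$. A \emph{code} is a map from finite binary strings to subsets of $\Z_N$. We write $\ell(A)$ for the length of the shortest string mapped to $A$.

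\begin{theorem}\label{thm:coding}
There are $\varepsilon_0>0$ and $N_0$ such that the following holds. Let $N\ge N_0$, $0<\varepsilon\le\varepsilon_0$ and $1\le K\le(\varepsilon^{-1}\log N)^2$. There is a code, depending only on $N,K,\varepsilon$, such that for each $f\in\cF(K)$ one can find a set $X$ with $\cE(X)\le C\varepsilon K$ and a piecewise constant family of sets $A_t$, $0<t\le1$, satisfying
\begin{gather}
\{x\notin X:|f(x)|>t\}\subset A_t\subset\{x:|f(x)|>0.98\,t\},\label{eq:sandwich}\\
\int_0^1\ell(A_t)\,2t\,dt\le C\log N\,\log(1/\varepsilon).\label{eq:length}
\end{gather}
\end{theorem}

\begin{remark}
Describing level sets by one descent across all amplitudes, and then taking a weighted union bound, is the method of Burstein, Iosevich and Krause \cite{BIK1,BIK2,BIK3}. It gives \eqref{eq:length} with $\log(2K)$ in place of $\log(1/\varepsilon)$. The new step is to locate all but $O(\varepsilon K)$ of the energy before the descent begins. For this we also borrow the duality argument behind Chang's lemma \cite{Ch}, Green's method of counting sets through their Freiman homomorphisms \cite{G}, Ruzsa's covering argument (see \cite{TV}), and Maurey's sampling argument, as used in \cite[Theorem 1.12]{A}.
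\end{remark}

\section{Proofs of the main results}\label{s:proofs}

Throughout this section, $Q=\log N$.

\subsection{Proof of Theorem \ref{thm:main}}
We use Theorem \ref{thm:coding}, which is proved below. Since $\FR(f)\ge1$, we may assume that $N$ is large. Put
\[
s=\log(\theta/p)\in[\log2,Q],\qquad \varepsilon=c_1\theta,\qquad K=\frac{C_1Q\log(2/\theta)}{\theta s}.
\]
Here $c_1\le\min\{\varepsilon_0,1/2\}$ is so small that Theorem \ref{thm:coding} gives $\cE(X)\le\theta K/10$, and $C_1$ is a large constant chosen below. For large $N$ we have $1\le K\le(Q/\varepsilon)^2$. Fix the corresponding code.

For a fixed set $A$,
\[
\E e^{s|A\cap M|}=(1+\theta-p)^{|A|}\le e^{(\theta-p)|A|}.
\]
Apply Markov's inequality and sum over all binary strings. Outside an event of probability $N^{-3}\sum_{k\ge0}2^ke^{-2k}\le N^{-2}$, we get
\begin{equation}\label{eq:event}
s|A\cap M|\le(\theta-p)|A|+2\ell(A)+3Q\qquad\text{for all }A .
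\end{equation}

Assume \eqref{eq:event}, and let $\FR(f)^2\le N/K$. Scale $f$ so that $\|f\|_2^2=K$. Then $f\in\cF(K)$ by \eqref{eq:FR}. From \eqref{eq:sandwich}, \eqref{eq:length} and \eqref{eq:event},
\[
\cE(M)\le\cE(X)+\int_0^1|A_t\cap M|\,2t\,dt
\le\frac{\theta K}{10}+\frac{(\theta-p)K}{0.98^2\,s}+\frac{CQ\log(2/\theta)}{s},
\]
where $C$ does not depend on $C_1$. Now $(\theta-p)/s=\theta(1-e^{-s})/s\le\theta/(2\log2)$. Hence
\[
\cE(M)\le(0.1+0.76+C/C_1)\,\theta K<\theta K
\]
if $C_1$ is large. Therefore $\cR(M,\theta)\ge N/K$. \qed

\subsection{Proof of Theorem \ref{thm:example}}
Let $L=Q/\log(1/p)$ and $l=\lfloor L/8\rfloor$. An interval of length $2l+1$ lies in $M$ with probability $p^{2l+1}\ge N^{-3/4}$. By Chebyshev's inequality, with probability $1-o(1)$ the set $M$ contains at least $N^{1/5}$ disjoint such intervals. We work on this event.

Let $\varphi(y)=(1-|y|/(l+1))_+$. The Fej\'er kernel $\varphi^\sharp$ satisfies $0\le\varphi^\sharp\le l+1$ and has mean $1$, and $\|\varphi\|_2^2\ge(l+1)/2$. A translate of $\varphi$ is supported in $M$ and has $\FR^2\le2N/(l+1)\le16N/L$. This settles the case $\theta>1/100$.

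Suppose $\theta\le1/100$, and put $k=\lceil\frac1{10}\log(1/\theta)\rceil$. Since $\theta\ge N^{-1/2}$, we have $3^k(2l+1)<N^{1/5}$ for large $N$. We can therefore choose centers $x_1,\dots,x_k$ of our intervals, one at a time, so that no nontrivial combination of them with coefficients in $\{0,\pm1\}$ lies in $[-l,l]$. Define $f_0$ by
\[
f_0^\sharp=\varphi^\sharp\prod_{i=1}^k(1+\operatorname{Re}\chi_{x_i}).
\]
Both $f_0$ and $f_0^\sharp$ are nonnegative, and $\|f_0^\sharp\|_{L^1(\mu)}=f_0(0)=1$. Since $f_0(x_i+y)\ge\varphi(y)/2$, the energy of $f_0$ on $M$ is at least $m_0=k(l+1)/8$. Also, for large $N$,
\[
\|f_0\|_2^2\le\|f_0^\sharp\|_\infty\le2^k(l+1)\le m_0/\theta\le N .
\]
By continuity, there is a constant $u\in[0,1]$ for which $f=f_0+u$ has $\|f\|_2^2=m_0/\theta$. Its energy on $M$ is still at least $m_0$, and $\|f^\sharp\|_{L^1(\mu)}\le2$. Thus
\[
\cR(M,\theta)\le\frac{4N\theta}{m_0}\lesssim\frac{N\theta}{L\log(2/\theta)}. \qed
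\]

\subsection{Proof of Corollary \ref{cor:applications}}
A nonzero signal with spectrum in $E$ has $\FR^2\le|E|<R_\theta$, so at most a fraction $\theta$ of its energy lies on $M$. If $P_E$ is the orthogonal projection onto such signals, this says $\|1_MP_E\|^2\le\theta$. Taking adjoints gives (i).

For (ii), use Theorem \ref{thm:main} with $\theta=1$. The function $h=f-g$ is supported in $M$, so
\[
R_1^{1/2}\|h\|_2\le\|\widehat h\|_1\le2\|\widehat f\|_1.
\]
If $\widehat f$ is supported in $E$, minimality gives $\|\widehat h\|_{L^1(E^c)}\le\|\widehat h\|_{L^1(E)}$. Hence $\|\widehat h\|_1\le2|E|^{1/2}\|h\|_2$, which forces $h=0$ when $4|E|<R_1$. \qed

\subsection{Proof of Theorem \ref{thm:rudin}}
Let $v_u\neq0$ be the image of $u\in T$ in $U\otimes\mathbb R\cong\mathbb R^D$.

\subsubsection{Choice of an inner product}
Extend the image of each of the $n$ independent sets to a basis of $\mathbb R^D$. On positive definite matrices $G$, consider
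\[
\psi(G)=\sum_v\log\langle Gv,v\rangle-n\log\det G,
\]
where the sum runs over all $nD$ basis vectors. Hadamard's inequality shows that $\psi$ is bounded below. Choose $G$ within $1/4$ of the infimum, and change coordinates so that $G=I$. For a unit vector $e$, comparison with $I-\frac12ee^{\mathsf T}$ gives
\[
-\frac14\le\sum_v\log\Big(1-\frac{\langle v,e\rangle^2}{2|v|^2}\Big)+n\log2 .
\]
Thus $\sum_v\langle v,e\rangle^2/|v|^2\le2n$. By duality,
\begin{equation}\label{eq:bessel}
\Big|\sum_{u\in T}b_uv_u\Big|^2\le2n\sum_{u\in T}|b_u|^2|v_u|^2\qquad(b\in\mathbb C^T).
\end{equation}

\subsubsection{A martingale}
Let $\beta_t$ be a standard Brownian motion in $\mathbb R^D$, independent of $\gamma$. For $0\le t\le\tau$, set
\[
Y_t=\sum_{u\in T}a_u\gamma(u)\exp\Big(i\langle\beta_t,v_u\rangle-\frac{(\tau-t)|v_u|^2}2\Big).
\]
This is a continuous martingale. Since $u\mapsto e^{i\langle\beta_\tau,v_u\rangle}$ is the restriction of a character of $U$, the variable $Y_\tau$ has the same law as $\sum a_u\gamma(u)$.

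Let $V$ be the sum of the quadratic variations of $\operatorname{Re}Y$ and $\operatorname{Im}Y$ on $[0,\tau]$. It\^o's formula and \eqref{eq:bessel} give
\[
V\le2n\sum_u|a_u|^2\int_0^\tau|v_u|^2e^{-(\tau-t)|v_u|^2}dt\le2n\|a\|_2^2 .
\]
On the other hand, $\E V\le\E|Y_\tau|^2=\|a\|_2^2$. For continuous martingales and $q\ge2$, the Burkholder--Davis--Gundy inequality holds with constant $O(\sqrt q)$ \cite{D,CK}. That is,
\[
\E|Y_\tau-Y_0|^q\le(C\sqrt q)^q\,\E V^{q/2}\le(C\sqrt q)^q(2n)^{q/2-1}\|a\|_2^q .
\]
Finally, $Y_0\to0$ uniformly as $\tau\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:coding}}
From now on $\varepsilon$ is small, $N$ is large, and
\[
w=\lceil\log(1/\varepsilon)\rceil,\qquad q=\lceil\log K\rceil+1,\qquad J=\lceil\log_2N\rceil .
\]
For $f\in\cF(K)$ write $F=f^\sharp$, and define the levels
\[
\eta_j=2^{-j},\qquad S_j=\{x:\eta_j<|f(x)|\le2\eta_j\}\qquad(j\ge1).
\]
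Interpolation between $L^1(\mu)$ and $L^2(\mu)$, followed by H\"older's inequality, gives
\begin{equation}\label{eq:dual}
\Big|\int P\overline F\,d\mu\Big|\le K^{\frac1{2k}}\|P\|_{L^{2k}(\mu)}\qquad(k\ge1).
\end{equation}

Our strings are concatenations of self-delimiting fields, and the rules for decoding them do not depend on $f$. Making a field self-delimiting changes its length by at most a constant factor. An overhead of $O(Q)$ bits per level is harmless, as is repeating at level $j$ the messages of all earlier levels, because
\begin{equation}\label{eq:geometric}
\sum_j\eta_j^2\sum_{i\le j}l_i\le\frac43\sum_i\eta_i^2l_i\qquad(l_i\ge0).
\end{equation}

The main work is in the following lemma, which is proved in Subsection \ref{ss:locate}.

\begin{lemma}\label{lem:locate}
Suppose $\varepsilon^{-4}\le K\le Q^4$, and let $\Gamma=\exp(C\log^2Q)$. There is a code such that each $f\in\cF(K)$ admits sets $\cC_1,\dots,\cC_J$ with
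\begin{equation}\label{eq:locate}
|\cC_j|\le\Gamma\eta_j^{-2},\qquad
\sum_{j\le J}\cE(S_j\setminus\cC_j)\lesssim\varepsilon K,\qquad
\sum_{j\le J}\eta_j^2\,\ell(\cC_j)\lesssim wQ .
\end{equation}
\end{lemma}

If $K\ge\varepsilon^{-4}$, the hypothesis $K\le(Q/\varepsilon)^2$ gives $K\le Q^4$, and the lemma applies. If $K<\varepsilon^{-4}$, then \eqref{eq:locate} holds with $\cC_j=\Z_N$ and $\Gamma=N$, and $q\lesssim w$. In both cases
\begin{equation}\label{eq:local}
q\log(1+\Gamma)\lesssim wQ .
\end{equation}
Put $X=\bigcup_{j\le J}(S_j\setminus\cC_j)$ and $\cC_j'=\bigcup_{i\le j}\cC_i$.

\subsubsection{The descent}
In this step $\|\cdot\|$ is the norm of $L^{2q}(\mu)$. Let $H^*=\|H\|^{2-2q}|H|^{2q-2}H$, with $0^*=0$. Differentiating twice and applying H\"older's inequality gives the standard estimate
\[
\|H+P\|^2\le\|H\|^2+2\operatorname{Re}\int P\,\overline{H^*}\,d\mu+2q\|P\|^2 .
\]
By \eqref{eq:dual}, the potential $\Psi(H)=\|H\|^2-2\operatorname{Re}\int H\overline F\,d\mu$ is at least $-K^{1/q}\ge-e$.

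Start with $H=0$, put $\alpha=1/100$, and run through $j=1,\dots,J$. Suppose that at stage $j$ some $x\in\cC_j'$ has $|[H^*](x)-f(x)|>\alpha\eta_j$. For a suitable $\omega\in\{\pm1,\pm i\}$, adding $\omega\alpha\eta_j\chi_x/(2q)$ to $H$ lowers $\Psi$ by at least $(\sqrt2-1)\alpha^2\eta_j^2/(2q)$. Repeat this until no such $x$ remains. Let $n_j$ be the number of steps at stage $j$, and let $\phi_j=[H^*]$ at the end of that stage. Then
\[
\sum_jn_j\eta_j^2\lesssim q,\qquad |\phi_j-f|\le\alpha\eta_j\ \text{ on }\cC_j' .
\]
For $\eta_j<t\le2\eta_j$, define
\[
A_t=\{x\in\cC_j':|\phi_j(x)|>t-\alpha\eta_j\}.
\]
For $t\le\eta_J$, put $A_t=\{|f|>t\}$. These sets satisfy \eqref{eq:sandwich}.

\subsubsection{The length of the description}
The steps at stage $j$ form a multiset of size $n_j$ drawn from $4|\cC_j'|$ objects. The number of such multisets is the coefficient of $z^{n_j}$ in $(1-z)^{-4|\cC_j'|}$. Taking $z=1/(1+\Gamma)$ bounds its logarithm by
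\[
n_j\log(1+\Gamma)+4|\cC_j'|/\Gamma\lesssim n_j\log(1+\Gamma)+\eta_j^{-2}.
\]
For $\eta_j<t\le2\eta_j$, the set $A_t$ is determined by $\cC_1,\dots,\cC_j$, the first $j$ multisets, and the integer $|A_t|$. For $t\le\eta_J$ we write out the indicator of $A_t$ in $N$ bits. By \eqref{eq:geometric}, \eqref{eq:locate} and \eqref{eq:local},
\[
\int_0^1\ell(A_t)\,2t\,dt\lesssim wQ+q\log(1+\Gamma)+J+N\eta_J^2\lesssim wQ. \qed
\]

\subsection{Proof of Lemma \ref{lem:locate}}\label{ss:locate}
The hypotheses give $1/\varepsilon\le Q$, $2\le w\le\log Q+1$ and $w\le q\lesssim\log Q$.

We may assume that $F$ is real. Indeed, let $f_1^\sharp=\operatorname{Re}F$ and $f_2^\sharp=\operatorname{Im}F$. Then $f_1,f_2\in\cF(K)$ and $|f|\le2\max(|f_1|,|f_2|)$. Let $\cC_j$ be the union of the sets constructed for $f_1$ and $f_2$ at levels up to $\min(j+1,J)$. The energy missed for $f$ is at most four times the total missed for $f_1$ and $f_2$, plus $O(N\eta_J^2)$. The other two bounds in \eqref{eq:locate} change only by constants.

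We treat the levels with $\eta_j>Q^{-60}$ and those with $\eta_j\le Q^{-60}$ by different arguments.

\subsubsection{Two elementary facts}

\begin{lemma}\label{lem:words}
If $|f|\ge\eta$ on $S$, then there is $I\subset S$ with $|I|\lesssim q^2\eta^{-2}$ such that every point of $S$ is a sum of at most $2q$ elements of $I\cup(-I)$.
\end{lemma}

\begin{proof}
Scan $S$, and keep a point unless it is a signed sum of fewer than $2q$ points already kept, with repetition allowed. Let $I$ be the set of kept points, and let $P=1_I^\sharp$. In any solution of $y_1+\dots+y_q=y_{q+1}+\dots+y_{2q}$ in $I$, the point kept last occurs at least twice. Choosing two equal variables and their common value, we find
\[
\int|P|^{2q}d\mu\le2q^2|I|\int|P|^{2q-2}d\mu .
\]
Hence $\|P\|_{L^{2q}(\mu)}^2\le2q^2|I|$. Since the exponent is even, the same bound holds with any unimodular coefficients on $I$. Taking the coefficients $f/|f|$ in \eqref{eq:dual} gives $\eta|I|\lesssim q|I|^{1/2}$.
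\end{proof}

\begin{lemma}\label{lem:lattice}
Let $\Lambda\subset\Z^m$ be generated by vectors of $\ell^1$ norm at most $R\ge2$. Then $\Lambda$ is generated by at most $m(1+\log_2R)$ of them, and the torsion subgroup of $\Z^m/\Lambda$ has order at most $R^m$.
\end{lemma}

\begin{proof}
Let $\Lambda_0$ be generated by a maximal linearly independent subfamily, and let $\Lambda_1=\Z^m\cap\operatorname{span}_{\mathbb R}\Lambda$. The covolume of $\Lambda_1$ is at least $1$, so $[\Lambda_1:\Lambda_0]\le R^m$ by Hadamard's inequality. Adjoining a generator not yet in the lattice at least halves the index. The torsion subgroup is $\Lambda_1/\Lambda$.
\end{proof}

\subsubsection{Large values}
Split the levels with $\eta_j>Q^{-60}$ into $O(1)$ blocks $j_1\le j\le j_2$ with $4^{j_2-j_1}\le Q^{1/2}$. It suffices to treat one block. Let $S$ be the union of its levels.

Apply Lemma \ref{lem:words} to $S$, and write $I=\{y_1,\dots,y_m\}$, where $m\lesssim q^2\eta_{j_2}^{-2}$. Define $\pi:\Z^m\to\Z_N$ by $\pi(b)=\sum b_iy_i$. For each $x\in S$, fix $b^x\in\Z^m$ with $\pi(b^x)=x$ and $\|b^x\|_1\le2q$. Put $R=4q^2$, and let $\Lambda$ be generated by the vectors in $\ker\pi$ of $\ell^1$ norm at most $R$. Let
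\[
U=\Z^m/\Lambda,\qquad u_x=b^x+\Lambda .
\]
The map $\pi$ descends to $U$. A signed sum of at most $2q$ points of $S$ vanishes in $\Z_N$ if and only if the corresponding sum of the $u_x$ vanishes in $U$. Consequently, $\sum a_x\chi_x$ and $\sum a_x\gamma(u_x)$ have the same $L^{2w}$ norm.

Put $n=\lfloor\varepsilon K/w\rfloor\ge1$. Scan $S$ in order of decreasing $|f|$, keeping $x$ whenever the kept elements $u_x$ remain linearly independent. This gives a set $B_1$. Repeat on $S\setminus B_1$ to get $B_2$, and continue up to $B_n$. Let $T=B_1\cup\dots\cup B_n$. By \eqref{eq:dual} and Theorem \ref{thm:rudin} with exponent $2w$,
\[
\cE(T)=\int(f1_T)^\sharp\,\overline F\,d\mu\lesssim K^{\frac1{2w}}\sqrt w\;n^{\frac12-\frac1{2w}}\,\cE(T)^{1/2}.
\]
Since $(K/n)^{1/w}\le(2w/\varepsilon)^{1/w}\lesssim1$, we obtain
\[
\cE(T)\lesssim wn\le\varepsilon K .
\]
In particular, one of the sets $B_i$, which we call $B$, has $\cE(B)\lesssim w$. Put $B^{(j)}=\{y\in B:|f(y)|>\eta_j\}$. Then
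\begin{equation}\label{eq:basis}
|B^{(j)}|\le m,\qquad\sum_j\eta_j^2|B^{(j)}|\lesssim w .
\end{equation}
Let $U_j'$ be the subgroup generated by the $u_y$ with $y\in B^{(j)}$. Each $x\in S_j\setminus T$ was rejected during the construction of $B$, so a nonzero multiple of $u_x$ lies in $U_j'$.

Apply Lemma \ref{lem:words} to $S_j\setminus T$, obtaining $I_j$. Let $\cC_j$ consist of all sums of at most $2q$ elements of $I_j\cup(-I_j)$. Then $S_j\setminus\cC_j\subset T$ and $|\cC_j|\le(2|I_j|+1)^{2q}\le\Gamma$.

It remains to describe $I_j$. Let $U_j$ be generated by $U_j'$ and the $u_x$ with $x\in I_j$. We transmit three fields.
\begin{enumerate}
\item The integer $m$, generators of $\Lambda$, and the vectors $b^x$ for $x\in B^{(j)}$ and for $x\in I_j$. A vector of $\ell^1$ norm at most $R$ takes $O(R\log(2m+1))$ bits. By Lemma \ref{lem:lattice}, this field has length at most $\eta_{j_2}^{-2}(\log Q)^C$.
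\item The points of $B^{(j)}$, in $O(Q|B^{(j)}|)$ bits. These determine $\pi$ on $U_j'$.
\item The index of $\pi|_{U_j}$ among all extensions of $\pi|_{U_j'}$ to a homomorphism $U_j\to\Z_N$.
\end{enumerate}
The group $U_j/U_j'$ lies in the torsion subgroup of $U/U_j'$, so it has order at most $R^m$ by Lemma \ref{lem:lattice}. Two extensions differ by a homomorphism from this group to $\Z_N$. Because $\Z_N$ is cyclic, there are at most $R^m$ such homomorphisms. The third field therefore takes $O(m\log R)$ bits.

The three fields determine $x=\pi(u_x)$ for each $x\in I_j$. By \eqref{eq:basis},
\[
\sum_{j_1\le j\le j_2}\eta_j^2\,\ell(\cC_j)\lesssim Q^{1/2}(\log Q)^C+wQ\lesssim wQ .
\]
This proves \eqref{eq:locate} for the large values.

\subsubsection{A linearization lemma}
For small values the group $U$ is too expensive to transmit. We use instead an approximate identity that plays the role of Gaussian integration by parts.

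\begin{lemma}\label{lem:linear}
Let $\eta=\eta_j\le Q^{-60}$ and $S\subset\Z_N$. Suppose that $H=h^\sharp$ is real, $\|h\|_2\le1$, and $b=\eta\|h\|_1\le1$. For integers $|k|\le w$, put $g_k=[e^{2ikH}]$, and let
\[
\Delta=\{v:\max_k|g_k(v)|\ge Q^{-50}\},\qquad
r_k(x)=g_k(x)-2ik\sum_{v\in\Delta}g_k(v)h(x-v).
\]
Then $0\in\Delta$ and $|\Delta|\le Q^{101}$. There is a set $\cC$ with $|\cC|\le Q^{103}\eta^{-2}$ such that
\begin{equation}\label{eq:residual}
\max_k|r_k(x)|\le Q^{-20}\eta
\end{equation}
for all but at most $|S|/Q$ points $x\in S\setminus\cC$. The sets $\Delta$ and $\cC$ can be described in $O((1+wbQ)\eta^{-2})$ bits, by a decoding rule independent of $h$ and $S$.
\end{lemma}

\begin{proof}
The assertions about $\Delta$ follow from $g_0=1_{\{0\}}$ and $\|g_k\|_2=1$. Listing $\Delta$ takes $O(Q^{102})=O(\eta^{-2})$ bits.

\emph{Step 1: a random Riesz product.} Write $h=\sum_\omega\omega h_\omega$, where $\omega\in\{\pm1,\pm i\}$, $h_\omega\ge0$ and $\sum_\omega h_\omega\le2|h|$. Put $z=\eta/w$, and let $n_{y,\omega}$ be independent Poisson variables with means $h_\omega(y)/z$. Define
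\[
\widetilde h(y)=z\sum_\omega\omega\,n_{y,\omega},\qquad
P_k=\prod_{y,\omega}(1+2ikz\omega\chi_y)^{n_{y,\omega}},\qquad
\nu_k=4k^2z\sum_\omega h_\omega .
\]
Then $\nu_k\le\nu:=8w\eta|h|$, with $\|\nu\|_1\le8w$ and $\|\nu\|_2\le8w\eta$.

Fix $k$, and put $W=e^{-2ikH}P_k$ and $Y=2ik(\widetilde h-h)^\sharp$. A Poisson variable $n$ of mean $\lambda$ satisfies
\[
\E(1+\zeta)^n=e^{\lambda\zeta},\qquad \E(1+\zeta)^n(n-\lambda)=\lambda\zeta e^{\lambda\zeta}\qquad(\zeta\in\mathbb C).
\]
Hence $\E W=1$ and $\E Y=0$. With $D=\nu_k^\sharp(m-m')$, we also have
\[
\E\,W(m)\overline{W(m')}=e^D,\qquad
\E\,W(m)\overline{Y(m')}=\E\,Y(m)\overline{W(m')}=\E\,Y(m)\overline{Y(m')}=D .
\]
Thus $W-1-Y$ has covariance $e^D-1-D$. Expanding this in powers of $D$ gives
\begin{equation}\label{eq:chaos}
\E\big|[e^{2ikH}(W-1-Y)](x)\big|^2=\sum_{l\ge2}\frac{(\nu_k^{*l}*|g_k|^2)(x)}{l!},
\end{equation}
where convolution is with respect to counting measure. Taking coefficients in $P_k=e^{2ikH}W$, we obtain
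\begin{equation}\label{eq:expand}
[P_k](x)=r_k(x)+2ik\sum_{v\in\Delta}g_k(v)\widetilde h(x-v)+\xi_k(x),
\end{equation}
where
\[
\xi_k(x)=2ik\sum_{v\notin\Delta}g_k(v)(\widetilde h-h)(x-v)+[e^{2ikH}(W-1-Y)](x).
\]
By independence and \eqref{eq:chaos}, $\sum_k\E|\xi_k(x)|^2\le2V(x)$, where
\[
V=\sum_{|k|\le w}\Big(\nu*(|g_k|^21_{\Delta^c})+\sum_{l\ge2}\frac{\nu^{*l}*|g_k|^2}{l!}\Big).
\]

\emph{Step 2: the set where $V$ is large.} We have $\|V\|_1\le(2w+1)e^{8w}\le Q^9$. Since $\big\||g_k|^21_{\Delta^c}\big\|_2\le Q^{-50}$, the Cauchy--Schwarz inequality and Plancherel's identity give
\[
\|V^\sharp\|_{L^1(\mu)}\le(2w+1)\big(Q^{-50}\|\nu\|_2+e^{8w}\|\nu\|_2^2\big)\le\rho:=2Q^{-49}\eta .
\]
So $V$ is a convex combination of the $4N$ functions $2\rho\omega\chi_m$. Put $\tau=Q^{-43}\eta^2$, and sample from this convex combination. By Hoeffding's inequality and a union bound over $\Z_N$, some average $\widetilde V$ of
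\[
O(Q\rho^2/\tau^2)=O(Q^{-11}\eta^{-2})
\]
of these functions satisfies $\|V-\widetilde V\|_\infty\le\tau/4$. The set $\cC^{(1)}=\{|\widetilde V|\ge\tau/2\}$ is therefore described in $O(\eta^{-2})$ bits. It contains $\{V\ge\tau\}$ and has at most $4\|V\|_1/\tau\le4Q^{52}\eta^{-2}$ points.

\emph{Step 3: choice of the sample.} Put $\sigma=Q^{-20}\eta/2$, and let
\[
\cC^{(2)}=\operatorname{supp}\widetilde h+\Delta,\qquad
\cC^{(3)}=\{x:\max_k|[P_k](x)|>\sigma\}.
\]
Call $x\in S\setminus\cC^{(1)}$ bad if $\max_k|\xi_k(x)|>\sigma$. Using $\E\|P_k\|_{L^2(\mu)}^2\le e^{8w}$, we find
\[
\E\sum_{y,\omega}n_{y,\omega}\le\frac{2wb}{\eta^2},\qquad
\E|\cC^{(3)}|\le\frac{Q^9}{\sigma^2}=\frac{4Q^{49}}{\eta^2},\qquad
\E\,\#\{\text{bad }x\}\le\frac{2\tau|S|}{\sigma^2}=\frac{8|S|}{Q^3}.
\]
By Markov's inequality, there is an outcome in which each of these three quantities is at most four times its bound. Fix such an outcome, and let $\cC=\cC^{(1)}\cup\cC^{(2)}\cup\cC^{(3)}$. This set has the stated size. Listing the sampled pairs $(y,\omega)$ with multiplicity takes $O(wbQ\eta^{-2})$ bits, and together with $\Delta$ it determines $\cC^{(2)}$ and $\cC^{(3)}$.

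If $x\in S\setminus\cC$ is not bad, the sum over $\Delta$ in \eqref{eq:expand} vanishes. Hence $|r_k(x)|\le2\sigma$ for every $k$.
\end{proof}

\subsubsection{Small values: a convex potential}
Define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''(t)=\sin^{2w}t$. It is even and convex. We claim that
\begin{align}
\Phi(t)&\ge\tfrac18\,100^{-w}t^2&&(|t|\ge1/2),\label{eq:coercive}\\
\Phi''(t)&\le10^{-6w}t^2+Cw^2\Phi(t)&&(t\in\mathbb R).\label{eq:smooth}
\end{align}
For $t\ge0$, write $\Phi(t)=\int_0^t(t-u)\sin^{2w}u\,du$. If $t\ge1/2$, then $|\sin u|\ge1/10$ on at least half of $[0,t/2]$, which gives \eqref{eq:coercive}. If $t\le\pi/2$, restrict the integral to $u\ge(1-\frac1{2w})t$. Concavity of the sine then gives
\[
\Phi(t)\ge\frac{t^2\sin^{2w}t}{32w^2}.
\]
This proves \eqref{eq:smooth} for $10^{-6}\le t\le\pi/2$. The case $t>\pi/2$ follows because $\Phi$ is increasing there and $\Phi''\le1$. For $t<10^{-6}$, use $\Phi''(t)\le t^{2w}$ and $w\ge2$.

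Put $\kappa=1/(\varepsilon K)\le\varepsilon^3$, and define
\[
Z_0=10^{-6w}\kappa^2K,\qquad Z(H)=Z_0+\int\Phi(H)\,d\mu .
\]
Note that $Z_0\ge Q^{-19}$ for large $N$. By \eqref{eq:smooth}, every real $H$ with $\int H^2d\mu\le\kappa^2K$ satisfies
\begin{equation}\label{eq:second}
\int\Phi''(H)\,d\mu\lesssim w^2Z(H).
\end{equation}

Since $F$ is real, each $S_j$ is symmetric, and $H_T=\kappa(f1_T)^\sharp$ is real whenever $T=-T$. We now build a new set $T$, starting from the empty set. Run through the levels $j\le J$ with $\eta_j\le Q^{-60}$ in increasing order. At stage $j$, as long as some $x\in S_j\setminus T$ satisfies
\begin{equation}\label{eq:greedy}
Z(H_{T\cup\{\pm x\}})\le Z(H_T)\exp\big(w\kappa|f(x)|^2\big),
\end{equation}
add $\pm x$ to $T$. At all times, $Z(H_T)\le Z_0e^{w\kappa\cE(T)}$.

We claim that $\kappa\cE(T)\le1$ throughout. One step increases this quantity by at most $2\kappa\le1$, so by induction we may assume $\kappa\cE(T)\le2$. Split the integral below according to whether $|H_T|\le1/2$. By \eqref{eq:coercive} and $\kappa K=1/\varepsilon\le e^w$,
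\[
\kappa\cE(T)=\int H_TF\,d\mu\le\frac12+\big(8\cdot100^wKZ_0e^{2w}\big)^{1/2}
\le\frac12+\big(8\,(10^{-4}e^4)^w\big)^{1/2}\le1 .
\]
This proves the claim. In particular, the final set $T$ has $\cE(T)\le\varepsilon K$.

Let $h_j=\kappa f1_T$, with $T$ taken at the end of stage $j$, and put $b_j=\eta_j\|h_j\|_1$. Since $|f|>\eta_j$ on the support of $h_j$,
\begin{equation}\label{eq:budget}
\|h_j\|_2\le\kappa\sqrt K\le1,\qquad b_j\le1,\qquad\sum_jb_j\le2\kappa\cE(T)\le2 .
\end{equation}

\subsubsection{Small values: covering the remaining points}
Fix a level $j$, and write $h=h_j$ and $H=h^\sharp$. We first show that
\begin{equation}\label{eq:large}
\big|[\Phi'(H)](x)\big|\ge wZ(H)\eta_j/8\qquad(x\in S_j\setminus T).
\end{equation}
Let $P=(f1_{\{\pm x\}})^\sharp$, which is real and satisfies $|P|\le2|f(x)|$. Consider $y(u)=Z(H+u\kappa P)$ on $[0,1]$. This function is convex, and $y(1)>y(0)\exp(w\kappa|f(x)|^2)$ because \eqref{eq:greedy} fails. Hence $y\le y(1)$, and \eqref{eq:second} gives $y''\le Cw^2\kappa^2|f(x)|^2y(1)$. Since $w\kappa$ is small,
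\[
y'(0)\ge y(1)-y(0)-\sup y''\ge\tfrac14w\kappa|f(x)|^2\,y(1)\ge\tfrac14w\kappa|f(x)|^2Z(H).
\]
On the other hand, $y'(0)\le2\kappa|f(x)|\,|[\Phi'(H)](x)|$. This proves \eqref{eq:large}.

Apply Lemma \ref{lem:linear} to $h$ and $S=S_j$, obtaining $\Delta$ and $\cC$. Write $\sin^{2w}t=\sum_{|k|\le w}c_ke^{2ikt}$, where $c_k=c_{-k}$ and $\sum|c_k|=1$. Then $\Phi'(t)=c_0t+\sum_{k\ne0}c_ke^{2ikt}/(2ik)$, and so
\[
[\Phi'(H)](x)=\sum_{v\in\Delta}[\Phi''(H)](v)\,h(x-v)+\sum_{k\ne0}\frac{c_k\,r_k(x)}{2ik}.
\]
Call $x\in S_j\setminus T$ good if it satisfies \eqref{eq:residual}. For good $x$, the last sum has modulus at most $Q^{-20}\eta_j\le wZ(H)\eta_j/16$. Also $|[\Phi''(H)](v)|\lesssim w^2Z(H)$, by \eqref{eq:second} and $\Phi''\ge0$. Therefore \eqref{eq:large} implies
\begin{equation}\label{eq:degree}
\sum_{y\in x-\Delta}|h(y)|\gtrsim\eta_j/w\qquad\text{for every good }x .
\end{equation}

Choose a maximal set $D_j$ of good points for which the sets $x-\Delta$ are pairwise disjoint. By \eqref{eq:degree},
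\[
|D_j|\lesssim w\|h\|_1/\eta_j=wb_j\eta_j^{-2}.
\]
By maximality, every good point lies in $D_j+\Delta-\Delta$. Define
\[
\cC_j=\cC\cup(D_j+\Delta-\Delta).
\]
Then $|\cC_j|\le Q^{204}\eta_j^{-2}\le\Gamma\eta_j^{-2}$. To describe $\cC_j$, we append a list of $D_j$ to the message from Lemma \ref{lem:linear}. Summing over the small levels and using \eqref{eq:budget}, we get
\[
\sum_j\eta_j^2\,\ell(\cC_j)\lesssim\sum_j(1+wb_jQ)\lesssim wQ .
\]
Finally, at most $|S_j|/Q$ points of $S_j\setminus T$ lie outside $\cC_j$. The energy missed at the small levels is thus at most $\cE(T)+4K/Q\le5\varepsilon K$. This completes the proof of Lemma \ref{lem:locate}, and with it the proofs of Theorems \ref{thm:coding} and \ref{thm:main}. \qed

\end{document}
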